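# Sharp Limits for One-Matrix Shrinkage Prediction under a Spiked Covariance Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical Gaussian model with prior covariance $\tau\Sigma^\beta$, $\beta\ne1$, the Bayes predictor depends on a shrinkage matrix $h(\Sigma)$. Suppose that $\Sigma$ is spiked and is observed through a Wishart matrix whose ratio of dimension $n$ to sample size tends to $\rho$. Banerjee, Mukherjee and Paul (2021) constructed one matrix whose quadratic forms estimate those of $h(\Sigma)$ at rate $\sqrt{\log n/n}$, provided all spikes exceed the phase transition. We determine how far this can be improved by any estimator that returns one matrix computed from the Wishart data. We assume finitely many bounded spikes, and known noise level and hyperparameters.

For given distinct, non-critical spikes, we find the exact limiting minimax error of plug-in estimators $h(\hat\Sigma)$. It is positive whenever one $\hat\Sigma$ must serve two values of $\tau$. For distinct spikes above the transition, with uniformly random directions, the estimator of Banerjee et al. has the least limiting quadratic regret among all estimators with consistent quadratic forms. Consistency at a single spike below the transition forces a non-vanishing excess risk per coordinate, even at $\Sigma=I$, and we compute it exactly for three losses. When all weak spikes are allowed, $0<\beta<2$ and $\rho>1$, the best rate is $n^{-\gamma+o(1)}$ with $\gamma=(2/\pi)\arctan(\rho^{-1/4})$.

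**Keywords:** shrinkage prediction, spiked covariance, plug-in estimators, minimax lower bounds, free exponential families

## 1. Introduction

Shrinkage predictors of a long Gaussian vector borrow strength across coordinates in a way dictated by the covariance $\Sigma$. When $\Sigma$ is unknown, it is common to summarize auxiliary data by one estimated matrix and to use that matrix for every later prediction. In high dimensions the summary cannot be accurate in operator norm. It may still be accurate in each direction that is chosen independently of the auxiliary data.

Banerjee, Mukherjee and Paul (2021), henceforth BMP, built a prediction method on this observation. For a spiked $\Sigma$ they estimate the Bayes shrinkage matrix $H=h(\Sigma)$ by a matrix $\hat H$ that corrects the bias of the sample eigenvalues and eigenvectors. Their Theorem 1A shows that, for any fixed set $\mathcal B$ of polynomially many unit vectors,

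$$\max_{b\in\mathcal B}|b^T(\hat H-H)b|=O_p\big(\sqrt{\log n/n}\big), \tag{1}$$

uniformly over compact sets of hyperparameters. The construction has three apparent drawbacks. First, $\hat H$ need not equal $h(\hat\Sigma)$ for any covariance matrix $\hat\Sigma$, and its eigenvalues can leave $[0,1]$. Second, the bias correction inflates the variance of the predictions. Third, every spike must exceed the threshold of Baik, Ben Arous and Péché (2005).

We determine to what extent these drawbacks can be removed. Our lower bounds cover all matrix-valued functions of the auxiliary data, with no assumption of equivariance or unbiasedness. We work with Gaussian data, proportional asymptotics, and finitely many bounded spikes over a known noise level. The contributions are as follows.

1. **Plug-in estimators.** For given distinct, non-critical spikes we compute the limiting minimax error over all $h(\hat\Sigma)$ (Theorem 1A). No $\hat\Sigma$ is consistent for two prior scales at once. Under the exchangeable prior with one scale $\tau$, a consistent plug-in exists if and only if $\rho\le1+\tau$.
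2. **Regret above the threshold.** For distinct significant spikes with uniformly random directions, BMP's estimator is asymptotically the unique minimizer of quadratic regret among estimators with consistent quadratic forms (Theorem 2A).
3. **Rates below the threshold.** For prior powers $0\le\beta\le2$ we find the aspect ratio at which (1) stops being attainable in the presence of weak spikes, and the optimal exponent beyond that ratio (Theorem 1B).
4. **Risk below the threshold.** Consistency at one weak spike of known size makes the total regret grow at least linearly in $n$, although a rule that ignores the auxiliary data is asymptotically Bayes per coordinate. We find the exact constant (Theorem 2B).

All four results come from one reduction. Estimating quadratic forms by one matrix behaves like estimating a parameter without bias from a single observation in an explicit family $\{\mu_\ell\}$. This family is known. It describes spectral measures in the direction of a spike (Noiry, 2021), and below the threshold it is a free exponential family (Bryc, 2009). Our contribution is to show that it constrains every matrix estimator. The resulting bounds are analogues of classical facts on range-preserving and locally best unbiased estimation (Hoeffding, 1984; Barankin, 1949).

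Ledoit and Péché (2011) and Donoho, Gavish and Johnstone (2018) optimize eigenvalue shrinkage under global matrix losses. Koman (2026) shows that Frobenius-optimal equivariant shrinkage is inconsistent for a particular spectral functional. Consistent estimators of quadratic forms and related statistics are given by Mestre (2008), Deitmar (2025) and Hong, Li and Pan (2026), and our upper bounds use Mestre's contour method. Dereziński et al. (2020) and Zhang and Pilanci (2023) debias ridge resolvents by rescaling. Romanov, Zhang and Pilanci (2024) observe that this calibration is available exactly when the sample size exceeds the effective dimension. We show that in the spiked model every plug-in fails on the other side of that boundary.

The closest work on rates is Lu (2026), who obtains a harmonic-measure exponent for regression functionals under an unstructured covariance. The hyperbolic cosine filter and the two-constants principle that we use for Theorem 1B appear there. The source of difficulty is different here. With one spike, each quadratic form separately is estimable at the parametric rate, and the loss comes entirely from answering with one matrix (Remark 2).

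Section 2 gives the model and the scalar experiment. Sections 3 and 4 treat significant and weak spikes. Section 5 evaluates the bounds, Section 6 concludes, and the Appendix contains the proofs.

## 2. Predictive model

We use the disaggregated model of BMP. The past $X$ and the future $Y$ are independent given $\theta$, with

$$X\mid\theta\sim N_n(\theta,\Sigma),\qquad Y\mid\theta\sim N_n(\theta,m_0^{-1}\Sigma),\qquad \theta\sim N_n(\eta,\tau\Sigma^\beta).$$

The quantities $m_0>0$, $\eta$, $\tau>0$ and $\beta\ge0$ are known. Put

$$h(x)=\frac{\tau}{\tau+x^{1-\beta}},\qquad H=h(\Sigma),\qquad J=\Sigma+\tau\Sigma^\beta .$$

Throughout, $\beta\neq1$, since otherwise $h$ is constant.

### 2.1 Loss functions and Bayes predictors

Marginally $X\sim N_n(\eta,J)$. Given $X$, the vector $Y$ is Gaussian with mean $\eta+H(X-\eta)$ and covariance $\Sigma H+m_0^{-1}\Sigma$.

Each coordinate incurs the same loss $\mathcal L(Y_i-q_i)$. We allow the quadratic loss $u^2$, the generalized absolute loss $c_1u^++c_2u^-$, and the Linex loss $c_1(e^{-c_3u}+c_3u-1)$, where $c_1,c_2>0$ and $c_3\ne0$. For a standard normal $Z$, let

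$$\mathcal R_0(v)=\min_q\mathbb E\,\mathcal L(\sqrt v Z-q).$$

This is a positive multiple of $v$ for the quadratic and Linex losses, and of $\sqrt v$ for the generalized absolute loss. In each case the Bayes predictor is $\eta+H(X-\eta)$ plus an offset depending on $\Sigma$.

### 2.2 Prediction under an unknown spiked covariance

We observe $S$, independent of $(\theta,X,Y)$, where

$$mS\sim\text{Wishart}_n(m,\Sigma),\qquad \Sigma=I+\sum_{j=1}^K(\ell_j-1)p_jp_j^T .$$

The $p_j$ are orthonormal, $K$ is fixed, and we set $\ell_0=1$. The eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_n$, with eigenvectors $\hat p_i$. We refer to two conditions.

**A1 Asymptotic regime:** $\rho_n=n/m\to\rho\in(0,\infty)$.

**A2 Significant spikes:** $\ell_1>\dots>\ell_K>1+\sqrt\rho$.

A spike is *weak* if $1<\ell<1+\sqrt\rho$, and *critical* if $\ell=1+\sqrt\rho$. For fixed $\boldsymbol\ell=(\ell_1,\dots,\ell_K)$, let $\mathcal O(\boldsymbol\ell)$ be the set of covariance matrices with these spikes. Let $\Theta(K,L)$ be the set with at most $K$ spikes, all in $[1,L]$. We write $\mathbb P_{\boldsymbol\ell}$ for the law under which $(p_1,\dots,p_K)$ is a uniformly random frame. In particular, $\mathbb P_1$ is the law under $\Sigma=I$.

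**Definition 1.** *A matrix estimator is an $n\times n$ matrix $\hat H$ that is a function of $S$ and of independent randomization. It attains the rate $r_n$ on a class $\Theta$ if*

$$\sup_{\Sigma\in\Theta}\ \sup_{\|b\|=1}\ \mathbb P_\Sigma\big(|b^T(\hat H-H)b|>r_n\big)\to0 .$$

*It is form-consistent on $\Theta$ if it attains some rate $r_n\to0$.*

Form-consistency on $\mathcal O(\boldsymbol\ell)$ is much weaker than (1). The associated predictive rules are

$$\hat q=\eta+\hat H(X-\eta)+\hat f, \tag{2}$$

where the offset $\hat f$ is also computed from $S$. We do not require $\hat H$ to be symmetric, so for given hyperparameters (2) includes BMP's coordinate-wise shrinkage rules. At a fixed $\Sigma$, and conditionally on $(\hat H,\hat f)$, define the average risk and the total quadratic regret by

$$\mathcal R(\hat q)=\frac1n\sum_{i=1}^n\mathbb E\,\mathcal L(Y_i-\hat q_i),\qquad D(\hat H)=\operatorname{tr}\{(\hat H-H)J(\hat H-H)^T\}.$$

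Thus $D(\hat H)$ is the excess total quadratic risk of (2), with $\hat f=0$, over the Bayes predictor.

### 2.3 A one-observation experiment

Let $\mu$ be the Marchenko–Pastur law with ratio $\rho$. It has a density on $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$ and an atom of mass $(1-1/\rho)_+$ at zero. Define

$$\psi(w)=w+\frac{\rho w}{w-1},\qquad \varphi_w(x)=\frac{\rho w}{\rho+(1+\rho-x)(w-1)+(w-1)^2}.$$

For a non-critical $\ell=1+t>1$, put

$$\zeta_\ell^2=\frac{(t^2-\rho)_+}{t(t+\rho)},\qquad \mu_\ell(dx)=\varphi_\ell(x)\,\mu(dx)+\zeta_\ell^2\,\delta_{\psi(\ell)}(dx).$$

Set $\mu_1=\mu$, and note that $\varphi_1=1$. We abbreviate $\zeta_{\ell_j}$ to $\zeta_j$. A subscript $n$ on $\psi$ or $\varphi$ means that $\rho_n$ replaces $\rho$.

**Lemma 1.** *(a) Each $\mu_\ell$ is a probability measure. For $|w-1|>\sqrt\rho$ and $w\notin\{\ell,1-\rho\}$,*

$$\int\frac{\psi(w)}{\psi(w)-x}\,\mu_\ell(dx)=\frac{w}{w-\ell}. \tag{3}$$

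*(b) For $1\le\ell<1+\sqrt\rho$, put $Tg(\ell)=\int g\,d\mu_\ell$. Then $T$ is a unitary map from $L^2(\mu)$ onto the space of series $\sum_{k\ge0}a_k(\ell-1)^k$ with squared norm $\sum_k\rho^ka_k^2<\infty$.*

The next lemma turns unbiased estimators in this experiment into matrix estimators. Let $\mathcal K_\varepsilon$ be the open $\varepsilon$-neighbourhood of $\{|w-1|\le\sqrt\rho\}\cup[1,L]$ in $\mathbb C$. For $G$ analytic near the closure of $\mathcal K_\varepsilon$ and real on the real axis, set

$$\hat G=\frac1{2\pi i}\oint_{\partial\mathcal K_\varepsilon}G(w)\,\frac{\psi_n(w)}{w}\,\{\psi_n(w)I-S\}^{-1}dw, \tag{4}$$

with $\hat G=0$ if the integral is undefined. This is a real symmetric matrix.

**Lemma 2.** *Assume **A1**, and fix $K$, $L$, $c>0$ and a sufficiently small $\varepsilon>0$. There is a constant $C$ such that, with probability tending to one, every such $G$ satisfies*

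$$\max_{b\in\mathcal B}|b^T\{\hat G-G(\Sigma)\}b|\le C\sqrt{\frac{\log n}{n}}\ \max_{\partial\mathcal K_\varepsilon}|G| .$$

*The convergence is uniform over $\Sigma\in\Theta(K,L)$ and sets $\mathcal B$ of at most $n^c$ unit vectors.*

## 3. Limits for significant spikes

### 3.1 Estimation of quadratic forms by plug-in rules

Our first converse says that, in a spike direction, an arbitrary bounded matrix computed from $S$ acts only through its diagonal in the sample eigenbasis.

**Lemma 3.** *Assume **A1**, and let the spikes be distinct and non-critical. Let $M$ be a symmetric matrix estimator with $\|M\|\le1$, and put $M_{ii}=\hat p_i^TM\hat p_i$. Under $\mathbb P_{\boldsymbol\ell}$, for $1\le j\le K$,*

$$p_j^TMp_j=\zeta_j^2M_{jj}+\frac1n\sum_{i>K}\varphi_{\ell_j}(\lambda_i)M_{ii}+o_p(1).$$

Since (1) is uniform in the hyperparameters, we let one covariance estimate serve several of them. Let $\mathbf h=(h_1,\dots,h_d)$ collect the shrinkage functions for finitely many pairs $(\tau,\beta)$. For a positive definite, possibly randomized, estimator $\hat\Sigma$, define

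$$e_n(\hat\Sigma)=\sup_{\Sigma\in\mathcal O(\boldsymbol\ell)}\ \sup_{\|b\|=1}\ \mathbb E_\Sigma\max_{k\le d}\big|b^T\{h_k(\hat\Sigma)-h_k(\Sigma)\}b\big|.$$

Let $\Gamma\subset[0,1]^d$ be the closed convex hull of $\{\mathbf h(x):x>0\}$.

**Theorem 1A (Exact error of plug-in estimators).** *Assume **A1**, and let the spikes be distinct and non-critical, as they are under **A2**. Then*

$$\lim_{n\to\infty}\inf_{\hat\Sigma}e_n(\hat\Sigma)=\delta:=\min_{g}\ \max_{0\le j\le K}\Big\|\int g\,d\mu_{\ell_j}-\mathbf h(\ell_j)\Big\|_\infty,$$

*where the minimum is over measurable $g:[0,\infty)\to\Gamma$. The estimator may depend on $\boldsymbol\ell$.*

**Corollary 1.** *In the setting of Theorem 1A, with $K\ge1$, the following hold.*

*(a) If $\mathbf h$ contains two functions with the same $\beta$ and different $\tau$, then $\delta>0$.*

*(b) If $d=K=1$, $\beta<1$, $\rho\ge1+\tau$ and $\ell_1=1+t$, then*

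$$\delta=\frac{\{\rho\,h(1)-(t+\rho)\,h(1+t)\}_+}{t+2\rho}. \tag{5}$$

*(c) If $d=1$ and $\beta=0$, then $\delta=0$ if and only if $\rho\le1+\tau$.*

**Remark 1. On the cost of staying in range.** For $d=1$, the plug-in estimators are exactly the symmetric matrices with eigenvalues in $(0,1)$. So when $\delta>0$, every symmetric estimator satisfying (1) must leave that range. The cost of staying in it can be almost total. The best multiple of the identity has error $\{h(1)-h(1+t)\}/2$, and (5) is within $t/(2\rho)$ of this value. When $\sqrt\rho<t\ll\rho$, BMP's estimator satisfies (1), while no plug-in does appreciably better than ignoring $S$.

### 3.2 Predictive efficiency of the bias-corrected estimator

Under **A2**, put $d_j=h(\ell_j)-h(1)$ and

$$\hat H^\circ=h(1)I+\sum_{j=1}^Kd_j\,\zeta_j^{-2}\,\hat p_j\hat p_j^T .$$

This is BMP's bias-corrected estimator with known eigenvalues. Replacing the spikes by consistent estimates changes it by $o_p(1)$ in Frobenius norm.

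**Theorem 2A (Least regret under form-consistency).** *Assume **A1** and **A2**. Let $\hat H$ be form-consistent on $\mathcal O(\boldsymbol\ell)$, and put $\Delta=\hat H-\hat H^\circ$. Under $\mathbb P_{\boldsymbol\ell}$,*

$$D(\hat H)=D^\circ+\{1+o_p(1)\}\operatorname{tr}(\Delta J\Delta^T)+o_p(1),$$

*where*

$$D^\circ=\sum_{j=1}^Kd_j^2\,(\zeta_j^{-2}-1)\big\{\ell_j+\tau\ell_j^\beta+(1+\tau)\zeta_j^{-2}\big\}.$$

Since $J\succeq I$, the limit $D^\circ$ is attained if and only if $\|\hat H-\hat H^\circ\|_F=o_p(1)$. Any further shrinkage that lowers this limiting regret must give up form-consistency. The value $D^\circ$ diverges as a spike approaches the threshold.

## 4. Limits for weak spikes

Below the threshold we must handle estimators of unrestricted norm. The next lemma attaches an analytic function to any such estimator. The accuracy of the estimator controls both the fit and the size of this function.

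**Lemma 4.** *Assume **A1**, let $\ell$ be weak, and suppose that $\hat H$ attains a rate $r_n\ge1/n$ on $\mathcal O(\ell)$. Put*

$$M=\tfrac12(\hat H+\hat H^T)-h(1)I,\qquad G_n(w)=h(1)+n^{-1}\operatorname{tr}\{M\varphi_{n,w}(S)\}.$$

*Under $\mathbb P_1$, both $G_n(\ell)-h(\ell)$ and $G_n(1)-h(1)$ are $O_p(r_n)$. For each $R<\sqrt\rho$ there is a constant $C$ such that, with $\mathbb P_1$-probability tending to one, $G_n$ is analytic on $|w-1|\le R$ and bounded there by $1+C\sqrt n\,r_n$.*

For $0\le\beta\le2$, the singularity of $h$ nearest to $1$ is at $-\xi_0$. Here $\xi_0=\tau$ if $\beta=0$, $\xi_0=1/\tau$ if $\beta=2$, and $\xi_0=0$ otherwise.

**Theorem 1B (Optimal rate without A2).** *Assume **A1**, and let $0\le\beta\le2$, $K\ge1$ and $L\ge1+\sqrt\rho$.*

*(a) If $\rho<(1+\xi_0)^2$, a matrix estimator attains the rate $C\sqrt{\log n/n}$ on $\Theta(K,L)$ for some constant $C$.*

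*(b) If $\rho>(1+\xi_0)^2$, put*

$$\gamma=\frac2\pi\arctan\frac{\sqrt{1+\xi_0}}{\rho^{1/4}}<\frac12 .$$

*For every $a<\gamma$, a matrix estimator attains the rate $n^{-a}$ on $\Theta(K,L)$. For $a>\gamma$, no matrix estimator attains $n^{-a}$ on every one-spike class $\mathcal O(\ell)$ with $\ell$ weak.*

*Both upper bounds hold simultaneously over polynomially many unit vectors.*

Part (a) is a direct application of the contour method and is included to locate the transition.

We turn to prediction. Put $\sigma^2=\tau/(1+\tau)+1/m_0$. On $\Theta(K,L)$, the matrices $H$, $J$ and $\Sigma H+m_0^{-1}\Sigma$ are bounded finite-rank perturbations of multiples of $I$. Hence the average risk of the Bayes predictor tends to $\mathcal R_0(\sigma^2)$. So does that of the rule (2) with $\hat H=h(1)I$ and a suitable constant offset.

For a nonempty set $E$ of weak spike values, define

$$V(E)=\inf\Big\{\sum_{k\ge1}\rho^ka_k^2:\ h(1)+\sum_{k\ge1}a_k(\ell-1)^k=h(\ell)\text{ for all }\ell\in E\Big\},$$

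with $\inf\emptyset=\infty$. The Cauchy–Schwarz inequality and the identity theorem give, respectively,

$$V(\{\ell\})=\{h(\ell)-h(1)\}^2\Big\{\frac{\rho}{(\ell-1)^2}-1\Big\},\qquad V(E)=\sum_{k\ge1}\rho^k\Big\{\frac{h^{(k)}(1)}{k!}\Big\}^2,$$

the second formula holding whenever $E$ contains an open interval. In particular, $V(E)>0$ for every $E$.

**Theorem 2B (Exact price of form-consistency).** *Assume **A1**, take any of the three losses, and let $1\le\ell'<1+\sqrt\rho$.*

*(a) Suppose that $\hat H$ is form-consistent on $\mathcal O(\ell)$ for each $\ell\in E$. For every offset $\hat f$ and every $0\le v<V(E)$, the rule (2) satisfies*

$$\mathbb P_{\ell'}\Big(\mathcal R(\hat q)\ge\mathcal R_0\{\sigma^2+(1+\tau)v\}\Big)\to1 .$$

*(b) If $V(E)<\infty$, there is such a rule with $\mathcal R(\hat q)\to\mathcal R_0\{\sigma^2+(1+\tau)V(E)\}$ in $\mathbb P_{\ell'}$-probability.*

In the setting of Theorem 1B(b), $V(E)=\infty$ for every open interval $E$ of weak spikes. Form-consistent estimators then exist, but the average predictive risk of each of them diverges, even at $\Sigma=I$.

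**Remark 2. On the restriction to one matrix.** The restriction is essential. Let $K=1$, $t=\ell-1$, and $y_k=b^T(\Sigma-I)^kb=(b^Tp_1)^2t^k$. Then

$$b^THb=h(1)+y_1\,\tilde h(y_2/y_1),\qquad \tilde h(t)=\{h(1+t)-h(1)\}/t .$$

The right side has bounded gradient on the convex cone $0\le y_2\le(L-1)y_1$. Estimate $(y_1,y_2)$ by Lemma 2, project onto the cone, and substitute. The error is $O_p(\sqrt{\log n/n})$ on $\Theta(1,L)$ for every $\rho$. These estimates are not quadratic in $b$, and in the setting of Theorem 1B(b) no estimated quadratic form can match them.

## 5. Numerical illustration

The values in this section are evaluations of the limiting formulas. For the exchangeable prior $\beta=0$ there are three regimes, with $E$ an open interval of weak spikes in the last column.

| Aspect ratio | Consistent plug-in | Rate with weak spikes | $V(E)$ |
|---|---|---|---|
| $\rho\le1+\tau$ | yes | $\sqrt{\log n/n}$ | finite |
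| $1+\tau<\rho<(1+\tau)^2$ | no | $\sqrt{\log n/n}$ | finite |
| $\rho>(1+\tau)^2$ | no | $n^{-\gamma+o(1)}$ | infinite |

In the first two rows, $V(E)=\tau^2\rho\,(1+\tau)^{-2}\{(1+\tau)^2-\rho\}^{-1}$.

BMP's first simulation scenario uses $n=200$, $m=15$, $\tau=0.5$, $\beta=0.25$ and a smallest spike of $20$. With unit noise, the corresponding eigenvalue of $H$ is $0.05$, while that of $\hat H^\circ$ is $-0.17$. Additional spikes can only increase $\delta$, so (5) gives $\delta\ge0.06$. The unavoidable plug-in error thus exceeds that eigenvalue of $H$. If weak spikes are also allowed, the optimal exponent at this aspect ratio is $\gamma\approx0.307$.

## 6. Discussion

Within the class of matrix estimators, the main features of BMP's construction are forced. Uniformity over hyperparameters rules out plug-ins. Form-consistency requires the full variance inflation of their bias correction. For $0\le\beta\le2$ and $\rho>(1+\xi_0)^2$, the rate in (1) cannot be kept once all weak spikes are allowed.

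Theorem 1B(b) identifies the exponent but not the logarithmic factors. We have not treated the regret at critical spikes, diverging spikes, aggregated targets, or rules whose shrinkage matrix depends on $X$. The lower bounds remain valid when the noise level is unknown, while the upper bounds are proved for a known noise level.

## Appendix A. Proofs

Constants $c,C>0$ do not depend on $n$ and may change between lines.

### A.1 Preliminary facts and proof of Lemma 1

We use three known facts.

**F1** (Bai and Silverstein, 2004, 2010). The transform $\mathsf s(z)=\int(z-x)^{-1}\mu(dx)$ satisfies $\mathsf s(\psi(w))=1/(w-1+\rho)$ for $|w-1|>\sqrt\rho$, $w\ne1-\rho$. Let $mW\sim\text{Wishart}_n(m,I)$. Its empirical spectral law tends to $\mu$, and its nonzero eigenvalues lie within $o_p(1)$ of $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. Uniformly on compact sets disjoint from $\operatorname{supp}\mu\cup\{0\}$, the trace $n^{-1}\operatorname{tr}(z-W)^{-1}$ is within $O_p(1/n)$ of $\mathsf s(z)$ computed with $\rho_n$. The eigenvectors of $W$ may be taken Haar distributed and independent of its eigenvalues.

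**F2** (Baik and Silverstein, 2006, and interlacing). On $\mathcal O(\boldsymbol\ell)$, with the spikes in decreasing order, $\lambda_j\to\psi(\ell_j)$ for each spike above the threshold. Every other $\lambda_i$ with fixed $i$ tends to $(1+\sqrt\rho)^2$. The $\lambda_i$ with $i>K$ lie within $o_p(1)$ of $\operatorname{supp}\mu$, and their empirical law tends to $\mu$.

**F3** (Onatski, Moreira and Hallin, 2013, Theorem 7). For a weak spike $\ell$, the laws of the sample eigenvalues under $\mathbb P_\ell$ and $\mathbb P_1$ are mutually contiguous. Both laws of $S$ are orthogonally invariant, so contiguity also holds for $S$ together with any independent randomization.

**Proof of Lemma 1.** The case $\ell=1$ of (a) is F1. For $\ell=1+t>1$ we have $\varphi_\ell(x)=(\rho\ell/t)/\{\psi(\ell)-x\}$, so

$$\int\varphi_\ell\,d\mu=(\rho\ell/t)\,\mathsf s(\psi(\ell)).$$

For $t>\sqrt\rho$, this equals $\rho\ell/\{t(t+\rho)\}=1-\zeta_\ell^2$. For $t<\sqrt\rho$, the identity $\psi(\ell)=\psi(1+\rho/t)$ gives $\mathsf s(\psi(\ell))=t/(\rho\ell)$, and the integral equals one.

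Put $y=w-1$ and $z=\psi(w)=w(y+\rho)/y$. Since $\{\psi(\ell)-x\}\mu_\ell(dx)=(\rho\ell/t)\mu(dx)$,

$$\{\psi(\ell)-z\}\int\frac{\mu_\ell(dx)}{z-x}=\frac{\rho\ell}{t(y+\rho)}-1=\frac{\rho-ty}{t(y+\rho)}.$$

Also $\psi(\ell)-z=(y-t)(\rho-ty)/(ty)$. Division gives (3), with the case $ty=\rho$ following by continuity.

For weak $\ell=1+t$ and $\ell'=1+t'$, partial fractions give

$$\int\varphi_\ell\varphi_{\ell'}\,d\mu=\frac{\rho^2\ell\ell'}{tt'}\cdot\frac{\mathsf s(\psi(\ell))-\mathsf s(\psi(\ell'))}{\psi(\ell')-\psi(\ell)}=\frac1{1-tt'/\rho}.$$

This is the reproducing kernel of the space in (b). If $g$ is orthogonal to all these $\varphi_\ell$, the Stieltjes transform of $g\,d\mu$ vanishes on an interval, so $g=0$. Thus the $\varphi_\ell$ span a dense subspace of $L^2(\mu)$, and $T$ is unitary. ∎

### A.2 Proof of Lemma 2

The map $\psi$ sends $\{|w-1|>\sqrt\rho\}$ conformally onto the complement of $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. Its only zeros are $0$ and $1-\rho$. Hence, for small $\varepsilon$, the compact set $\psi(\partial\mathcal K_\varepsilon)$ avoids $\operatorname{supp}\mu\cup\{0\}$.

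Write $S=\Sigma^{1/2}W\Sigma^{1/2}$ and $z=\psi_n(w)$. For $b\in\mathcal B$, let the columns of $P$ be an orthonormal basis of $\operatorname{span}(b,p_1,\dots,p_K)$. Condition on the eigenvalues of $W$ and apply concentration on the sphere, with polarization, to $A=P^T(z-W)^{-1}P$. Take a union bound over $\mathcal B$ and a $1/n$-net of the contour, on which $A$ is Lipschitz. By F1, with probability tending to one,

$$A=(w-1+\rho_n)^{-1}I+O\big(\sqrt{\log n/n}\big)$$

for all $b\in\mathcal B$ and $w\in\partial\mathcal K_\varepsilon$.

Let $\Sigma_P=P^T\Sigma P$. The Woodbury identity gives

$$P^T(z-S)^{-1}P=\Sigma_P^{-1/2}\{I-zA(I-\Sigma_P^{-1})\}^{-1}A\,\Sigma_P^{-1/2}.$$

At the leading value of $A$ we have $zA=\{w/(w-1)\}I$, and the matrix in braces equals $\Sigma_P^{-1}(w-\Sigma_P)/(w-1)$. Its inverse is uniformly bounded on the contour. Therefore

$$\frac zw\,b^T(z-S)^{-1}b=b^T(w-\Sigma)^{-1}b+O\big(\sqrt{\log n/n}\big). \tag{6}$$

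Multiplying by $G(w)$ and applying Cauchy's formula proves the lemma. ∎

We record a consequence for distinct, non-critical spikes. Put $\alpha_j=(b^Tp_j)^2$ and $\alpha_0=1-\sum_{j\ge1}\alpha_j$. By (3) and (6), the measure $\sum_i(b^T\hat p_i)^2\delta_{\lambda_i}$ approaches $\sum_j\alpha_j\mu_{\ell_j}$ weakly in probability. Combining this with F2 gives, uniformly in $b$ and $\Sigma\in\mathcal O(\boldsymbol\ell)$,

$$(b^T\hat p_j)^2=\alpha_j\zeta_j^2+o_p(1),\qquad \sum_{i>K:\,\lambda_i\in\mathcal I}(b^T\hat p_i)^2=\sum_{k=0}^K\alpha_k\int_{\mathcal I}\varphi_{\ell_k}d\mu+o_p(1). \tag{7}$$

Here $1\le j\le K$, and $\mathcal I$ is any interval whose endpoints are not atoms of $\mu$. Also $(b^T\hat p_i)^2=o_p(1)$ for each fixed $i>K$, because the upper edge of the bulk carries no atom. The first relation in (7) is the familiar eigenvector limit (Paul, 2007).

### A.3 Proof of Lemma 3

Fix a small $\kappa>0$. Partition $\mathbb R$ into finitely many intervals $\mathcal I_r$ of positive $\mu$-mass, with non-atomic endpoints, each meeting $\operatorname{supp}\mu$ in a set of diameter at most $\kappa$. Let $B_r=\{i>K:\lambda_i\in\mathcal I_r\}$. By F2, $|B_r|/n\to\mu(\mathcal I_r)$. With probability tending to one, eigenvalues in the same block differ by at most $2\kappa$, and we work on this event.

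Condition on $S$ and the randomization. The frame $U=(u_{ik})$, where $u_{ik}=\hat p_i^Tp_k$, has density proportional to

$$\exp\Big\{\frac m2\sum_{k\le K}(1-\ell_k^{-1})\sum_i\lambda_iu_{ik}^2\Big\}$$

with respect to the uniform law. Let $O$ fix the first $K$ coordinates and act on the blocks by independent Haar orthogonal matrices. It preserves the mass of each column in each block, so it changes the log-density by at most $Km\kappa$. For every measurable set $\mathcal A$, therefore,

$$\mathbb P(U\in\mathcal A\mid S)\le e^{Km\kappa}\,\mathbb P(OU\in\mathcal A\mid S). \tag{8}$$

Write $M$ in the sample eigenbasis. Let $u$ be column $j$ of $U$, let $\omega_r=\sum_{i\in B_r}u_i^2$, and let $\bar M_r$ be the average of $M_{ii}$ over $B_r$. Averaging over $O$ gives

$$\mathbb E_O\{(Ou)^TM(Ou)\}=\sum_{i,i'\le K}u_iu_{i'}M_{ii'}+\sum_r\omega_r\bar M_r=:\bar M(u).$$

Put $C_0=2\max_{\operatorname{supp}\mu}\varphi_{\ell_j}$, and take

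$$\mathcal A=\{\omega_r\le C_0|B_r|/n\text{ for all }r,\ \ |u^TMu-\bar M(u)|>x\}.$$

Both $\omega_r$ and $\bar M(u)$ are invariant under $O$. Given $u$, the vector $Ou$ is uniform on a product of spheres. When the bounds on $\omega_r$ hold, this product has Ricci curvature at least $\min_r(|B_r|-2)/\omega_r\ge n/(2C_0)$. The quadratic form is $2$-Lipschitz. Concentration under a Ricci lower bound (Ledoux, 2001, Chapter 2) gives

$$\mathbb P(OU\in\mathcal A\mid S)\le2\exp\{-nx^2/(16C_0)\}.$$

With $x^2=32C_0K\kappa/\rho$, the right side of (8) tends to zero.

Now apply (7) with $b=p_j$. The bounds on $\omega_r$ hold with probability tending to one. The first term of $\bar M(u)$ is $\zeta_j^2M_{jj}+o_p(1)$. Since $\varphi_{\ell_j}$ is Lipschitz near $\operatorname{supp}\mu$,

$$n\omega_r/|B_r|=\varphi_{\ell_j}(\lambda_i)+O(\kappa)+o_p(1)\qquad\text{uniformly over }i\in B_r .$$

The remainder in the lemma is therefore at most $C\sqrt\kappa$ with probability tending to one, where $C$ does not depend on $\kappa$. Let $\kappa\downarrow0$. ∎

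### A.4 Proofs of Theorem 1A and Corollary 1

**Lower bound.** Let $\mathcal Z$ be the set of arrays $(\int g\,d\mu_{\ell_j})_{0\le j\le K}$ with $g$ taking values in $\Gamma$. It is convex. It is also compact, by weak-* compactness of the $\Gamma$-valued functions in $L^\infty(\sum_j\mu_{\ell_j})$, so the minimum defining $\delta$ is attained.

Write $\Gamma^*(a)=\max_{y\in\Gamma}\langle a,y\rangle$. The outlier atoms are distinct and lie outside $\operatorname{supp}\mu$. Maximizing pointwise over $g$ shows that the support function of $\mathcal Z$ is

$$\mathcal Z^*(a_0,\dots,a_K)=\int\Gamma^*\Big(\sum_{j=0}^K\varphi_{\ell_j}a_j\Big)d\mu+\sum_{j=1}^K\zeta_j^2\,\Gamma^*(a_j).$$

Take any sequence of estimators $\hat\Sigma$. Under $\mathbb P_{\boldsymbol\ell}$, define the $d$-vectors $z_0=n^{-1}\operatorname{tr}\mathbf h(\hat\Sigma)$ and $z_j=p_j^T\mathbf h(\hat\Sigma)p_j$. By the spectral theorem, each $\hat p_i^T\mathbf h(\hat\Sigma)\hat p_i$ belongs to $\Gamma$. Lemma 3 gives

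$$\sum_{j=0}^K\langle a_j,z_j\rangle\le\frac1n\sum_{i>K}\Gamma^*\Big(\sum_{j=0}^K\varphi_{\ell_j}(\lambda_i)a_j\Big)+\sum_{j=1}^K\zeta_j^2\,\Gamma^*(a_j)+o_p(1).$$

By F2, the right side tends to $\mathcal Z^*(a_0,\dots,a_K)$. The $z_j$ are bounded, so every limit point of $(\mathbb Ez_j)_j$ lies in $\mathcal Z$.

In the definition of $e_n$, take $b=p_j$ for $j\ge1$, and take $b$ uniform and independent for $j=0$. Jensen's inequality yields

$$e_n(\hat\Sigma)\ge\max_j\|\mathbb Ez_j-\mathbf h(\ell_j)\|_\infty-K/n .$$

Hence $\liminf e_n(\hat\Sigma)\ge\delta$.

**Upper bound.** Fix $\epsilon>0$. Approximate a minimizer in $L^1(\sum_j\mu_{\ell_j})$ by a function $g$ with criterion at most $\delta+\epsilon$ and two further properties. On $\operatorname{supp}\mu$, it is constant on the cells of a partition as in A.3. Each of its finitely many values, including those at the outlier atoms, is the average of $\mathbf h$ over a list of $N$ positive numbers. Such averages, with $N$ arbitrary, are dense in $\Gamma$.

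For each $j\le K$, group $\hat p_j$ with $N-1$ of the vectors $\hat p_{K+1},\dots,\hat p_{KN}$, using disjoint groups. On the span of group $j$, give $\hat\Sigma$ the eigenvalues listed for $g(\psi(\ell_j))$, or any list if $\ell_j$ is weak. Choose its eigenvectors there so that each has squared inner product $1/N$ with $\hat p_j$.

On the span of the remaining vectors in block $B_r$, give $\hat\Sigma$ the eigenvalues listed for that cell, in equal proportions up to rounding, with Haar-distributed eigenvectors.

The vectors $\hat p_{K+1},\dots,\hat p_{KN}$ have vanishing overlap with $b$. By (7) and concentration on each block,

$$b^T\mathbf h(\hat\Sigma)b=\sum_{j=0}^K\alpha_j\int g\,d\mu_{\ell_j}+o_p(1),$$

uniformly in $b$ and $\Sigma$. The target is $\sum_j\alpha_j\mathbf h(\ell_j)$, and all terms are bounded. Thus $\limsup e_n(\hat\Sigma)\le\delta+\epsilon$. ∎

**Proof of Corollary 1.** (a) Let $h$ and $\bar h$ have scales $\tau\ne\bar\tau$. Then $\bar h=\bar\tau h/\{\bar\tau h+\tau(1-h)\}$, a strictly convex or strictly concave function of $h\in[0,1]$. Each point $(h(x),\bar h(x))$ is therefore extreme in the projection of $\Gamma$ onto these two coordinates.

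If $\delta=0$, these coordinates of a minimizing $g$ must equal $(h(\ell_j),\bar h(\ell_j))$ almost everywhere under $\mu_{\ell_j}$, for each $j$. Since $\mu\ll\mu_{\ell_1}$, this forces $h(1)=h(\ell_1)$, which is false.

(b) Here $\Gamma=[0,1]$, and $\varphi_{\ell_1}\ge\varphi_{\ell_1}(0)=\rho/(t+\rho)$ on $\operatorname{supp}\mu$. A minimizing $g$ thus satisfies

$$h(\ell_1)+\delta\ge\int g\,d\mu_{\ell_1}\ge\frac{\rho}{t+\rho}\int g\,d\mu\ge\frac{\rho}{t+\rho}\{h(1)-\delta\}.$$

This shows that $\delta$ is at least the right side of (5), which we call $\delta'$.

The condition $\rho\ge1+\tau$ says that $h(1)\le\mu(\{0\})$. So some multiple $g_0$ of the indicator of $\{0\}$ takes values in $[0,1]$ and has $\mu$-mean $h(1)-\delta'$. If $\delta'>0$, then $g_0$ has error exactly $\delta'$. If $\delta'=0$, then $\int g_0\,d\mu_{\ell_1}\le h(\ell_1)\le h(1)$, and a mixture of $g_0$ with the constant $h(1)$ has zero error.

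(c) If $\rho>1+\tau$, apply (b) to any one spike. The numerator of (5) is $\tau t(\rho-1-\tau)/\{(1+\tau)(1+\tau+t)\}>0$.

If $\rho<1+\tau$, then (3) with $w=-\tau$ shows that $g(x)=h\big(x/\{1-\rho/(1+\tau)\}\big)$ has zero error. This is the rescaling of Zhang and Pilanci (2023).

If $\rho=1+\tau$, the indicator of $\{0\}$ has zero error, because $\mu_\ell(\{0\})=\tau/(\tau+\ell)$. ∎

### A.5 Proof of Theorem 2A

By (7), $\hat H^\circ$ is form-consistent, $(p_j^T\hat p_j)^2\to\zeta_j^2$, and $p_k^T\hat p_j\to0$ for distinct $j,k\le K$. Put $J_j=\ell_j+\tau\ell_j^\beta$, so that $J=J_0I+\sum_j(J_j-J_0)p_jp_j^T$. Direct expansion gives

$$D(\hat H^\circ)\to\sum_{j=1}^Kd_j^2\{J_0(\zeta_j^{-4}-1)+(J_j-J_0)(\zeta_j^{-2}-1)\}=D^\circ .$$

Let $\Delta'=\Delta/(1\vee\|\Delta\|_F)$ and $Q_j=I-\hat p_j\hat p_j^T$. The matrix $Q_j\Delta'^T\Delta'Q_j$ is positive semidefinite, has trace at most one, and annihilates $\hat p_j$. Lemma 3 gives $\|\Delta'Q_jp_j\|=o_p(1)$, and the same holds for $\Delta'^T$. Consequently,

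$$p_j^T\Delta'p_j=\zeta_j^2\,\hat p_j^T\Delta'\hat p_j+o_p(1).$$

The left side is $o_p(1)$, because both estimators are form-consistent. Since $\zeta_j>0$, it follows that $x^T\Delta'y=o_p(1)$ for all $x,y\in\{p_j,\hat p_j\}$.

Up to $o_p(1)$ in Frobenius norm, $J(\hat H^\circ-H)$ is a finite combination, with bounded coefficients, of matrices $yx^T$ in which $x,y\in\{p_j,\hat p_j\}$ for a common $j$. Therefore

$$D(\hat H)-D(\hat H^\circ)-\operatorname{tr}(\Delta J\Delta^T)=2\operatorname{tr}\{\Delta J(\hat H^\circ-H)\}=o_p(1)\,(1\vee\|\Delta\|_F).$$

Finally, $1\vee\|\Delta\|_F\le1+\operatorname{tr}(\Delta J\Delta^T)$. ∎

### A.6 Proof of Lemma 4

**Step 1: the size of $M$.** For a symmetric matrix $A$ and $b$ uniform on the sphere,

$$\mathbb E(b^TAb)^2=\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{n(n+2)}.$$

The fourth moment is at most a constant times the square of this quantity. That follows from hypercontractivity for Gaussian quadratic forms and the independence of radius and direction. By the Paley–Zygmund inequality,

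$$\mathbb P\{|b^TAb|\ge c(\|A\|_F+|\operatorname{tr}A|)/n\}\ge c .$$

Apply this under $\mathbb P_\ell$, with an independent $b$, to $A=M-\{h(\ell)-h(1)\}p_1p_1^T$. Since $b^TAb=b^T(\hat H-H)b$ and $nr_n\ge1$, with probability tending to one,

$$\|M\|_F+|\operatorname{tr}M|\le Cnr_n . \tag{9}$$

**Step 2: the posterior of the spike direction.** Put $\Phi=\varphi_{n,\ell}(S)$. By F1, F3 and Lemma 1(a), with probability tending to one its eigenvalues lie in $[c,C]$ and $|\operatorname{tr}\Phi-n|\le\sqrt n$. Condition on such an $S$ and on the randomization. Since $\Phi^{-1}=\{(\ell-1)/(\rho_n\ell)\}\{\psi_n(\ell)I-S\}$, the posterior density of $p_1$ on the sphere is proportional to

$$\exp\{-n\,\chi(u)/2\},\qquad \chi(u)=u^T\Phi^{-1}u .$$

We use the angular Gaussian envelope of Kent, Ganeiber and Mardia (2018). If $y\sim N(0,\Phi)$, then $u=y/\|y\|$ has density proportional to $\chi(u)^{-n/2}$. The posterior therefore has density $\Upsilon/\mathbb E\Upsilon$ relative to the law of $u$, where

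$$\Upsilon=(\chi e^{1-\chi})^{n/2}\le1 .$$

Both $y^T\Phi^{-1}y$ and $\|y\|^2$ have mean $n+O(\sqrt n)$ and variance $O(n)$. Their ratio $\chi$ is thus within $C/\sqrt n$ of one with probability at least $1/2$. Hence $\mathbb E\Upsilon\ge c$, and the posterior is bounded by a constant multiple of the law of $u$.

Under that law, Chebyshev's inequality gives, uniformly in $M$,

$$y^TMy=\operatorname{tr}(M\Phi)+O_p(\|M\|_F),\qquad \|y\|^2=n\{1+O_p(n^{-1/2})\}.$$

Also $|\operatorname{tr}(M\Phi)|\le C\sqrt n\|M\|_F$. It follows that, under $\mathbb P_\ell$,

$$p_1^TMp_1=n^{-1}\operatorname{tr}(M\Phi)+O_p(\|M\|_F/n).$$

**Step 3: conclusion.** The rate assumption with $b=p_1$, together with (9), gives $G_n(\ell)-h(\ell)=O_p(r_n)$. Also $G_n(1)-h(1)=n^{-1}\operatorname{tr}M=O_p(r_n)$. These statements and (9) involve only $S$ and the randomization, so F3 transfers them to $\mathbb P_1$.

For $x$ in the bulk interval, the poles of $w\mapsto\varphi_w(x)$ lie on $|w-1|=\sqrt\rho$. If $\rho>1$, then $\varphi_w(0)=\rho/(w-1+\rho)$ has its pole outside that circle. By F1, with probability tending to one all the functions $\varphi_{n,w}(\lambda_i)$ are analytic and uniformly bounded on $|w-1|\le R$. On that disc,

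$$|G_n(w)-h(1)|\le C\|M\|_F/\sqrt n\le C\sqrt n\,r_n .\qquad\blacksquare$$

### A.7 Proof of Theorem 1B

Replacing $(\tau,\beta)$ by $(1/\tau,2-\beta)$ changes $h$ to $1-h$, so we may assume $0\le\beta<1$. Then

$$h(w)=\int\frac{\nu(d\xi)}{w+\xi},$$

where $\nu=\tau\delta_\tau$ if $\beta=0$. If $0<\beta<1$, Stieltjes inversion gives

$$\nu(d\xi)=\frac{\tau\,\xi^{1-\beta}\sin\{\pi(1-\beta)\}}{\pi\,|\tau+\xi^{1-\beta}e^{i\pi(1-\beta)}|^2}\,d\xi,\qquad\xi>0 .$$

In both cases $\nu$ is positive, $\min\operatorname{supp}\nu=\xi_0$, and $\int(1+\xi)^{-1}d\nu<\infty$.

In part (a), $h$ is analytic near the closure of $\mathcal K_\varepsilon$ for small $\varepsilon$, and Lemma 2 applies with $G=h$. For part (b), put $N=\frac12\log n$. We use the fact that $(4/\pi)\operatorname{Re}\arctan v$ lies in $(-1,1)$ on the unit disc, vanishes on its imaginary diameter, and equals one on the right half of its boundary.

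**Upper bound.** The domain $\mathcal K_{3\varepsilon}$ is star-shaped about $1$ and symmetric about the real axis. Let $\phi_\varepsilon$ map it conformally onto the unit disc, with $\phi_\varepsilon(1)=0$ and $\phi_\varepsilon'(1)>0$. This map is real and increasing on the real axis. Define

$$Q(w)=\cosh\Big\{\frac{4N}\pi\arctan\sqrt{-\phi_\varepsilon(w)}\Big\},\qquad \gamma_\varepsilon=\frac2\pi\arctan\sqrt{-\phi_\varepsilon(-\xi_0)} .$$

The function $Q$ is even in the square root, so it is analytic on $\mathcal K_{3\varepsilon}$. It satisfies $|Q|\le\sqrt n$ there and $|Q|\le1$ on $[1,L]$. Also $Q(-\xi)\ge n^{\gamma_\varepsilon}/2$ for $\xi_0\le\xi\le\xi_\varepsilon:=\sqrt\rho-1+2\varepsilon$. Set

$$G(w)=\int_{\xi\le\xi_\varepsilon}\frac{Q(-\xi)-Q(w)}{(w+\xi)\,Q(-\xi)}\,\nu(d\xi)+\int_{\xi>\xi_\varepsilon}\frac{\nu(d\xi)}{w+\xi}.$$

The singularities in the first integral are removable, so $G$ is analytic on $\mathcal K_{2\varepsilon}$. Cauchy's estimate for divided differences gives $|G|\le C_\varepsilon n^{1/2-\gamma_\varepsilon}$ on $\partial\mathcal K_\varepsilon$. On $[1,L]$ we have $|G-h|\le2n^{-\gamma_\varepsilon}$.

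By Lemma 2, $\hat G$ attains the rate $C_\varepsilon n^{-\gamma_\varepsilon}\sqrt{\log n}$. As $\varepsilon\downarrow0$, the kernel of the domains $\mathcal K_{3\varepsilon}$ is the disc $|w-1|<\sqrt\rho$. Carathéodory's kernel theorem (Pommerenke, 1992, Chapter 1) gives $\phi_\varepsilon(w)\to(w-1)/\sqrt\rho$ on that disc. Hence $\gamma_\varepsilon\to\gamma$.

**Lower bound.** Suppose that $\hat H$ attains $n^{-a}$ on $\mathcal O(\ell)$ for every weak $\ell$. We may assume $0<a\le1/2$. Fix $1+\xi_0<R<\sqrt\rho$, and let $\mathcal I=[1,1+R]$.

By Lemma 4, Fubini's theorem and dominated convergence, the Lebesgue measure of

$$\{\ell\in\mathcal I:|G_n(\ell)-h(\ell)|>n^{-a}\log n\}$$

tends to zero in $\mathbb P_1$-probability. We can therefore fix realizations $G_n$ for which this measure is $o(1)$, and which are analytic and $O(n^{1/2-a})$ on a fixed disc about $1$ of radius greater than $R$.

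We first remove the exceptional set. The function $G_n-h$ is analytic and $O(\sqrt n)$ on a fixed complex neighbourhood of $\mathcal I$. Truncating its Chebyshev series gives a polynomial of degree $O(\log n)$ that is within $1/n$ of it on $\mathcal I$.

Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) says that a polynomial of degree $k$ that is bounded by one outside a fraction $s\le1/2$ of an interval is bounded by $e^{Ck\sqrt s}$ on the whole interval. It follows that

$$\sup_{\mathcal I}|G_n-h|\le n^{-a+o(1)}. \tag{10}$$

On the slit disc $\{|w-1|<R\}\setminus\mathcal I$, define

$$F(w)=\exp\Big\{-\frac{4N}\pi\arctan\sqrt{(1-w)/R}\Big\},$$

with the principal square root. This function is analytic and bounded by one. Its boundary values are continuous except at $1+R$. They have modulus one on both sides of the slit and modulus $n^{-1/2}$ on the circle.

Let $\Lambda(f)=(2\pi i)^{-1}\int fF\,dw$, where the integral runs over both sides of the slit, oriented as part of the boundary. Then $|\Lambda(f)|\le C\sup_{\mathcal I}|f|$. Cauchy's theorem moves the integral for $\Lambda(G_n)$ to the circle, giving $|\Lambda(G_n)|\le Cn^{-a}$. With (10), this yields

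$$|\Lambda(h)|\le n^{-a+o(1)}. \tag{11}$$

On the other hand, apply the residue theorem to $F(w)/(w+\xi)$ and integrate against $\nu$:

$$\Lambda(h)=\int_{\xi<R-1}F(-\xi)\,\nu(d\xi)+O(n^{-1/2}).$$

The remainder has this order because $\oint_{|w-1|=R}|w+\xi|^{-1}|dw|$ is $\nu$-integrable. It decays like $1/\xi$, and has only a logarithmic singularity at $\xi=R-1$, near which $\nu$ has a bounded density.

The values $F(-\xi)$ are positive and decrease in $\xi$. For any $\xi_1\in(\xi_0,R-1)$, the integral is therefore at least $\nu([\xi_0,\xi_1])\,n^{-\gamma_1}$, where

$$\gamma_1=\frac2\pi\arctan\sqrt{(1+\xi_1)/R}<\frac12 .$$

Comparison with (11) gives $a\le\gamma_1$. Letting $\xi_1\downarrow\xi_0$ and $R\uparrow\sqrt\rho$ proves $a\le\gamma$. ∎

### A.8 Proof of Theorem 2B

Given $\Sigma$, $\hat H$ and $\hat f$, the error $Y_i-\hat q_i$ is Gaussian with mean $-\hat f_i$ and variance

$$v_i=e_i^T(\Sigma H+m_0^{-1}\Sigma)e_i+e_i^T(\hat H-H)J(\hat H-H)^Te_i . \tag{12}$$

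We also need a consequence of F1 and concentration on the sphere. If $f_n\to f$ uniformly near $\operatorname{supp}\mu$ and $f$ is continuous there, then under $\mathbb P_1$,

$$\max_i\Big|\,\|f_n(S)e_i\|^2-\int f^2d\mu\Big|=o_p(1). \tag{13}$$

**Statement (a).** The function $xh(x)$ is increasing, $\Sigma\succeq I$, and $J\succeq(1+\tau)I$. Hence

$$v_i\ge\sigma^2+(1+\tau)\|(\hat H-H)^Te_i\|^2 .$$

For each of the three losses, $x\mapsto\mathcal R_0\{\sigma^2+(1+\tau)x^2\}$ is convex and increasing on $[0,\infty)$. By Jensen's inequality, it suffices to bound the average row norm of $\hat H-H$ from below. This average is within $n^{-1/2}$ of

$$\bar r=\frac1n\sum_i\|\{\hat H-h(1)I\}^Te_i\| .$$

Take a nonzero finite combination $f=\sum_kc_k\varphi_{x_k}$ with $x_k\in E\cup\{1\}$, and let $f_n$ be its version with $\rho_n$. By Lemma 4, under $\mathbb P_1$,

$$n^{-1}\operatorname{tr}[\{\hat H-h(1)I\}f_n(S)]\to\sum_kc_k\{h(x_k)-h(1)\}.$$

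By the Cauchy–Schwarz inequality in each row, the left side is at most $\bar r\max_i\|f_n(S)e_i\|$ in absolute value. Thus (13) gives

$$\bar r\ge\frac{|\sum_kc_k\{h(x_k)-h(1)\}|}{\|f\|_{L^2(\mu)}}-o_p(1).$$

By the Riesz representation theorem, the supremum of this ratio over $f$ is the least norm of a $g\in L^2(\mu)$ with $Tg=h-h(1)$ on $E\cup\{1\}$, and is infinite if there is no such $g$. By Lemma 1(b), it equals $V(E)^{1/2}$. Since $\bar r$ depends only on $S$ and the randomization, F3 transfers the bound to $\mathbb P_{\ell'}$.

**Statement (b).** Let $(a_k)$ attain $V(E)$, and put $G^{(N)}(w)=h(1)+\sum_{k=1}^Na_k(w-1)^k$. Then $G^{(N)}\to h$ pointwise on $E\cup\{1\}$.

For fixed $N$, the estimator (4), with $L=1+\sqrt\rho$, has the form $g_n(S)$, where $g_n\to g$ uniformly near $\operatorname{supp}\mu$. By (3) and Cauchy's formula, $Tg=G^{(N)}$. Lemma 1(b) gives

$$\int\{g-h(1)\}^2d\mu=\sum_{k=1}^N\rho^ka_k^2 .$$

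Let $N\to\infty$ sufficiently slowly, and call the resulting estimator $\hat H$. By Lemma 2, it is form-consistent on $\mathcal O(\ell)$ for each $\ell\in E$. By (13) and a diagonal argument, we may also ensure that, under $\mathbb P_1$,

$$\max_i\big|\,\|\{\hat H-h(1)I\}e_i\|^2-V(E)\big|=o_p(1),\qquad\|\hat H\|=o_p(\log n).$$

By F3, the same holds under $\mathbb P_{\ell'}$.

The population matrices in (12) are bounded perturbations, of rank at most one, of multiples of $I$. Hence the $v_i$ are bounded by a constant with probability tending to one, and

$$\frac1n\sum_i|v_i-\sigma^2-(1+\tau)V(E)|=o_p(1).$$

Take every $\hat f_i$ to be the optimal offset for the variance $\sigma^2+(1+\tau)V(E)$. The expected loss is continuous in the variance, which proves the claim. ∎
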